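# Individual Rates of Convergence in Regression: A Converse to Complexity Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We characterize the rates at which a bounded regression function from a known class can be estimated when the design distribution is arbitrary and constants may depend on the distribution. The class is any Borel-parametrized family. The rate is any nonincreasing sequence no faster than $1/n$, and it may vary from one function to another. Achievability is equivalent to a Kraft-type packing condition, and every achievable rate is attained by complexity regularization. For rates no faster than $\log n/n$, we show that knowing the design does not help, and that a class of continuous functions admits a rate if and only if it is a countable union of classes admitting that rate in the minimax sense. The threshold $\log n/n$ is sharp for both statements.**

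***Index Terms*—Learning theory, regression estimation, complexity regularization, universal rates, metric entropy.**

## I. Introduction

Let $(X,Y)$ be a random pair, where $X$ takes values in a Polish space $\mathcal X$, such as $\mathbb R^d$, and $Y$ is real. The distribution $\mu$ of $X$ is called the *design*. The regression function $f(x)=\mathbf E\{Y\mid X=x\}$ is to be estimated from a sequence $D_n$ of $n$ independent copies of $(X,Y)$. The error of an estimate $g_n$ is

$$J_n=\mathbf E\{(g_n(X,D_n)-f(X))^2\}.$$

When $Y$ is binary, $f$ is the a posteriori probability. Thresholding $g_n$ at $1/2$ then gives a classifier whose expected error probability is within $2\sqrt{J_n}$ of the Bayes risk.

No estimate has a guaranteed rate of convergence for all distributions. Lugosi and Zeger [18] showed that in classification a weak assumption suffices. If the Bayes rule lies in a known countable union of classes of finite VC dimension, then complexity regularization has excess error $O(\sqrt{\log n/n})$, whatever the design. The constant depends on the distribution, and such rates are called *individual* or *universal*. Countable unions of models are handled similarly in regression and density estimation (Barron [4], Barron and Cover [6], Barron, Birgé, and Massart [5]).

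These results raise a converse question. Which assumptions on the target alone guarantee a given rate, and can any method obtain a rate that complexity regularization cannot?

Much is known when the constants must be uniform. For a fixed design, minimax rates are governed by metric entropy (Le Cam [16], Birgé [9], Yang and Barron [22]). Rakhlin, Sridharan, and Tsybakov [20] treat unknown designs under uniform entropy bounds. In noiseless concept learning with sample sizes that depend on the target but not on the design, Benedek and Itai [8] showed that a countable union of VC classes is necessary.

Individual lower bounds were obtained for particular classes by Antos and Lugosi [2], Barron and Hengartner [7], and Antos, Györfi, and Kohler [1]. For binary classification, Bousquet *et al.* [10] and Hanneke and Moran [12] proved that only a few optimal universal rates exist, and characterized them. Attias *et al.* [3] found infinitely many rates in noiseless regression with absolute loss. Høgsgaard, Rebeschini, and Wegel [14] study finite and countable classes of real-valued functions. To our knowledge, the individual rates of a general class in noisy regression have not been characterized.

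In this paper we give such a characterization, and show that complexity regularization attains every achievable rate down to $1/n$ (Theorem 1). As a special case, the rate $n^{-2/(2+p)}$ is achievable if and only if, for every $\mu$, the class is a countable union of sets whose $L_2(\mu)$ metric entropy is $O(\epsilon^{-p})$ (Corollary 1). For a single known design, this would follow from the minimax theory and model selection. The difficulty is that each of uncountably many designs may have its own decomposition, and a finite sample does not identify the design.

We also determine how much the design matters. Up to an additive term of order $\log n/n$, knowing it never improves a rate that is to hold for all designs. For continuous regression functions, the same additive term allows the constant to be made independent of the design (Theorem 2). In neither statement can the term be reduced (Theorem 3).

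Several ingredients come from earlier work. Empirical covers were used for model selection by Buescher and Kumar [11] and Lugosi and Nobel [17]. The leave-one-out argument is in the style of Haussler, Littlestone, and Warmuth [13]. Ordinal ranks and their boundedness were brought into learning theory in [10]. Our category arguments follow the uniform boundedness principle and the covering theory of analytic sets (see Kechris [15] and Solecki [21]).

## II. Achievable Rates and Complexity Regularization

Let $\Theta$ be a Polish space, and let $(\theta,x)\mapsto f_\theta(x)\in[0,1]$ be Borel. A distribution of $(X,Y)$ *has parameter* $\theta$ if the noise $Z=Y-f_\theta(X)$ almost surely satisfies

$$\mathbf E\{e^{\lambda Z}\mid X\}\le e^{\lambda^2/2}\quad\text{for all real }\lambda .$$

This covers binary responses. It also covers *Gaussian noise*, by which we mean that $Z$ is standard normal and independent of $X$. Estimates take values in $[0,1]$ and, as in [10], are required to be universally measurable.

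A *rate* is a function $r_\theta(n)$, Borel in $\theta$ and nonincreasing in $n$, with $1/n\le r_\theta(n)\le1$. It is *achievable* if there is a sequence of estimates such that, for every $\theta$ and every distribution with parameter $\theta$, some positive integer $C$ satisfies

$$J_n\le C\,r_\theta(\lceil n/C\rceil)\quad\text{for all }n. \tag{1}$$

For the usual polynomial and logarithmic rates, this simply means $J_n=O(r_\theta(n))$. Dependence of the rate on $\theta$ allows for adaptive estimation.

Write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm, and $d_\mu(S)$ for the diameter of $\{f_\theta:\theta\in S\}$. For positive integers $k,\ell$, a nonempty finite set $S\subset\Theta$ is *$(k,\ell)$-separated* if

$$\|f_\theta-f_{\theta'}\|_\mu^2>k\max(r_\theta(\ell),r_{\theta'}(\ell))\quad\text{for all distinct }\theta,\theta'\in S.$$

A set $T\subset\Theta$ is *$k$-thin for $\mu$* if, for every $\ell$, every $(k,\ell)$-separated $S\subset T$ satisfies

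$$\log|S|\le k\ell\, d_\mu(S)^2. \tag{2}$$

It is *thin* if it is $k$-thin for some $k$. Thinness persists when $k$ is increased. We will often use the fact that $\ell d_\mu(S)^2>k$ whenever $S$ is $(k,\ell)$-separated and $|S|\ge2$.

Inequality (2) implies a summability property of the kind used in [4] and [18]. If $S$ is a $(k,\ell)$-separated subset of a $k$-thin set, then for every $g\in L_2(\mu)$

$$\sum_{\theta\in S}e^{-8k\ell\|f_\theta-g\|_\mu^2}<2. \tag{3}$$

Indeed, applying (2) to the $i$ members nearest to $g$ shows that the $i$th largest term is at most $i^{-2}$.

For a nonempty countable $A\subset\mathcal X$, let $\mathcal M(A)$ be the set of designs concentrated on $A$, with the total variation metric. Such designs are called *discrete*. A *complexity assignment on $A$* is a function $K:\Theta\times\mathcal M(A)\to\{1,2,\ldots\}$ such that

$$\{\theta:K(\theta,\mu)\le k\}\ \text{ is $k$-thin for $\mu$, for all $k$ and $\mu$.}$$

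No measurability of $K$ is assumed.

Next we describe the estimate. A *pattern* of length $N$ is a pair $(v,s)$, where $v\in\{0,1/N,\ldots,1\}^N$ and $s=(s_1,\ldots,s_N)$ with $s_\ell\in\{1,1/2,\ldots,1/\ell\}$. The pattern $\omega(\theta,x)$ of $\theta$ on $x\in\mathcal X^N$ is given by

$$v_i=\lfloor Nf_\theta(x_i)\rfloor/N,\qquad s_\ell=1/\lfloor1/r_\theta(\ell)\rfloor .$$

Thus $r_\theta(\ell)\le s_\ell\le2r_\theta(\ell)$. Separation, diameter $d(S)$, and thinness of sets of patterns are defined as above, using $\|v\|^2=N^{-1}\sum_i v_i^2$, with $s_\ell$ in place of $r_\theta(\ell)$ and with $\ell\le N$. Inequality (3) holds for patterns too.

A *model of order $k$* assigns to every finite tuple $x$ a $k$-thin set $G(x)$ of patterns of the same length. We require that $\{x:\omega\in G(x)\}$ be universally measurable for each $\omega$, and that permuting $x$ permute the coordinates of the vectors $v$ accordingly. A *sieve* is a sequence $G_1,G_2,\ldots$ in which $G_k$ has order $k$. Any countable family of models can be placed in a sieve, by giving them distinct, sufficiently large indices and leaving the other $G_k$ empty.

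To estimate $f$ at a point $X_N$, where $N=n+1$, write $X_1^N=(X_1,\ldots,X_N)$ and proceed as follows.

1. For each $k\le N/512$, put $\ell_k=\lfloor N/(512k)\rfloor$. Scan $G_k(X_1^N)$ in increasing order of $s_{\ell_k}$, retaining a pattern whenever the retained set remains $(k,\ell_k)$-separated. Let $V_k$ be the set of retained vectors, and let $V_0=\{0\}$.
2. Draw independent fair bits $B_1,\ldots,B_n$, and choose $\hat k$ and $\hat v\in V_{\hat k}$ to minimize
$$\sum_{i=1}^nB_i(v_i-Y_i)^2+k\qquad(0\le k\le N/512,\ v\in V_k). \tag{4}$$
3. Output the average of $\hat v_N$ over the bits and the tie-breaking, which is uniformly random in both steps.

We call this the *complexity regularized estimate* based on the sieve.

*Theorem 1:* For every rate $r$, the following are equivalent.

1) The rate $r$ is achievable.
2) On every countable $A\subset\mathcal X$ there is a complexity assignment $K$ such that $K(\theta,\cdot)$ is lower semicontinuous for each $\theta$.
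3) The rate $r$ is achieved by the complexity regularized estimate based on some sieve.

Condition 2 is purely metric and involves only discrete designs, yet it yields one estimate for all designs. Section IV shows that the semicontinuity requirement matters only for rates faster than $\log n/n$. The construction of the sieve is not computationally effective.

*Remark:* The restriction $r_\theta(n)\ge1/n$ is natural. If the class is uncountable in some $L_2(\mu)$, then under this design and Gaussian noise no estimate has $J_n=o(1/n)$ for all $\theta$. To see this, fix a small absolute constant $c$ and consider the functions for which $J_n\le c/n$ for all $n\ge n_0$. The two-point testing bound at $n=\lceil d^{-2}\rceil$ excludes two such functions at a distance $0<d\le n_0^{-1/2}$. Since $L_2(\mu)$ is separable, there are only countably many of them for each $n_0$.

*Remark:* The necessity proof uses Gaussian noise only to bound the Kullback–Leibler divergence by a multiple of $\|f_\theta-f_{\theta'}\|_\mu^2$. Theorem 1 therefore also characterizes the rates for estimating a posteriori probabilities from binary responses, provided that the class is bounded away from $0$ and $1$.

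## III. Proof of Theorem 1

Clearly 3) implies 1). The first lemma shows that 1) implies 2).

*Lemma 1:* If an estimate satisfies (1) with the same $C$ for all $\theta\in T$, under design $\mu$ and Gaussian noise, then $T$ is $8C$-thin for $\mu$.

*Proof:* Let $S\subset T$ be $(8C,\ell)$-separated, with $|S|\ge2$ and diameter $d$. The balls $\{g:\|g-f_\theta\|_\mu^2\le2Cr_\theta(\ell)\}$, $\theta\in S$, are disjoint. By Markov's inequality, $g_{C\ell}$ falls in the correct ball with probability at least $1/2$. The divergences between the distributions of $D_{C\ell}$ are at most $C\ell d^2/2$. Fano's inequality gives

$$\log|S|\le C\ell d^2+\log4\le8C\ell d^2.\qquad\square$$

Given 1), let $K(\theta,\mu)$ be eight times the least $C$ for which (1) holds under Gaussian noise. The right side of (1) increases with $C$, so $K$ is a complexity assignment by Lemma 1. Each $J_n$ is continuous in $\mu$, so $\{\mu:K(\theta,\mu)\le k\}$ is closed. This proves 2).

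The rest of the section shows that 2) implies 3).

### A. An Oracle Inequality

*Lemma 2:* For every sieve, every distribution with parameter $\theta$, and every $1\le k\le N/512$, the complexity regularized estimate satisfies

$$J_n\le132k\,r_\theta(\ell_k)+2\mathbf P\{\omega(\theta,X_1^N)\notin G_k(X_1^N)\}. \tag{5}$$

*Proof:* Add to (4) an $N$th term, with response $Y_N$ and another fair bit $B_N$. The procedure is now symmetric in the $N$ observations, and the original one is obtained by conditioning on $B_N=0$. With $u_i=f_\theta(X_i)$, Jensen's inequality and symmetry give

$$J_n\le2\mathbf E(\hat v_N-u_N)^2=2\mathbf E\|\hat v-u\|^2. \tag{6}$$

Condition on $X_1^N$ and the sets $V_j$. For a vector $v$, put $\Delta_i=v_i-u_i$ and

$$R(v)=\sum_{i=1}^NB_i\big((v_i-Y_i)^2-(u_i-Y_i)^2\big)=\sum_{i=1}^NB_i(\Delta_i^2-2\Delta_iZ_i).$$

Then $\mathbf ER(v)=N\|v-u\|^2/2$. Since $|\Delta_i|\le1$,

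$$\mathbf Ee^{-R(v)/4}\le\prod_i\frac{1+e^{-\Delta_i^2/8}}2\le e^{-N\|v-u\|^2/32}.$$

Let $\Gamma$ be the maximum of $N\|v-u\|^2/16-R(v)-j$ over all $j$ and $v\in V_j$. As $8j\ell_j\le N/64$, (3) yields

$$\mathbf Ee^{\Gamma/4}\le\sum_{j\ge0}e^{-j/4}\sum_{v\in V_j}e^{-N\|v-u\|^2/64}<10,$$

and hence $\mathbf E\Gamma<10$. For any $v\in V_k$,

$$N\|\hat v-u\|^2/16\le R(\hat v)+\hat k+\Gamma\le R(v)+k+\Gamma.$$

Therefore

$$\mathbf E\|\hat v-u\|^2\le8\|v-u\|^2+16(k+10)/N. \tag{7}$$

Suppose that $\omega(\theta,X_1^N)\in G_k(X_1^N)$, and let $s$ be its second component. By the order of the scan, some $v\in V_k$ satisfies

$$\|v-u\|\le\sqrt{ks_{\ell_k}}+1/N\le2\sqrt{ks_{\ell_k}}.$$

Since $s_{\ell_k}\ge512k/N$, the right side of (7) is then at most $33ks_{\ell_k}\le66kr_\theta(\ell_k)$. In the opposite case use $\|\hat v-u\|\le1$. Now apply (6). $\square$

For $N\ge512k$ we have $\ell_k\ge\lceil n/(1024k)\rceil$, and smaller $N$ are covered by $r_\theta(1)=1$. Thus (1) holds whenever the probability in (5) is $O(1/n)$ for some $k$. If that probability is always zero, (1) holds with $C=1024k$.

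### B. Two Auxiliary Lemmas

*Lemma 3:* Suppose that $\mathcal M(A)$ is a countable union of closed sets. Then there is a finitely supported $\mu_0\in\mathcal M(A)$ with rational weights such that one of these sets contains

$$(1-1/k)\mu_0+\nu/k \tag{8}$$

for all $\nu\in\mathcal M(A)$ and all sufficiently large $k$.

*Proof:* The space $\mathcal M(A)$ is complete, so one of the sets has nonempty interior by Baire's theorem. Choose $\mu_0$ in that interior. $\square$

The atoms of $\mu_0$ carry information about $\theta$, so we need a weaker form of thinness that accounts for them. For $I\subset\{1,\ldots,N\}$, let $d_I(S)$ be the largest difference $|v_i-v_i'|$, $i\in I$, between two patterns in $S$. A set of patterns is *$(k,I)$-thin* if, for all $\ell\le N$, its $(k,\ell)$-separated subsets satisfy

$$\log|S|\le k\ell\,\big(d(S)^2+d_I(S)^2\big).$$

Write $\mu_x$ for the empirical measure of a tuple $x$, and $\omega(T,x)=\{\omega(\theta,x):\theta\in T\}$.

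*Lemma 4:* If $T$ is $k$-thin for $\mu=(1-1/k)\mu_0+\mu_x/k$, where $\mu_0$ is concentrated on $\{x_i:i\in I\}$, then $\omega(T,x)$ is $(4k^2,I)$-thin. If $T$ is $k$-thin for $\mu_x$, then $\omega(T,x)$ is $4k^2$-thin.

*Proof:* Let $S\subset\omega(T,x)$ be $(4k^2,\ell)$-separated with $|S|\ge2$, and choose a parameter in $T$ for each of its patterns. Rounding changes each coordinate of a difference by at most $1/N$, while distinct members of $S$ are more than $2/N$ apart. Hence

$$\tfrac12\|v-v'\|\le\|f_\theta-f_{\theta'}\|_{\mu_x}\le\tfrac32\|v-v'\|.$$

The chosen parameters are therefore $(k,\ell)$-separated for both $\mu_x$ and $\mu$, and the second assertion follows from (2). For the first, note also that $\|f_\theta-f_{\theta'}\|_{\mu_0}\le d_I(S)+d(S)/2$. Their squared diameter under $\mu$ is thus at most $4(d(S)^2+d_I(S)^2)$, and (2) applies again. $\square$

### C. From Countable Sets to the Whole Space

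We use the following facts from [15, Sec. 14, Theorems 21.10 and 31.1].

- Analytic sets are closed under countable unions and intersections, and under Borel images and preimages. They are universally measurable.
- Every analytic subset of a Polish space $\mathcal Z$ is the projection of a closed subset of $\mathcal Z\times\mathbb N^{\mathbb N}$.
- A well-founded analytic relation on a Polish space has countable rank.

For $\theta\in\Theta$ and $\xi\in\mathcal X^{\mathbb N}$, the *record* of $(\theta,\xi)$ is the sequence $((\xi_m,c_m))_{m\ge1}$, where the integer $c_m$ encodes $\lfloor1/r_\theta(m)\rfloor$ and all the numbers $\lfloor Nf_\theta(\xi_i)\rfloor$ with $i,N\le m$. The set of records is analytic. It is therefore the projection of a closed set

$$E\subset(\mathcal X\times\mathbb N\times\mathbb N)^{\mathbb N}.$$

A *node* is a nonempty finite initial segment of a member of $E$. We write a node of length $m$ as $(b,u)$, with $b\in\mathcal X^m$ and $u\in\mathbb N^{2m}$, and call the entries of $b$ its *points*.

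A node $q$ *covers* $x\in\mathcal X^N$ if it has length at least $N$ and every $x_i$ is among its points. A pattern $\omega(q,x)$ can then be read from $q$ in a Borel way. It equals $\omega(\theta,x)$ whenever $q$ projects to an initial segment of a record of $\theta$. For a set $W$ of nodes, put

$$W(p,x)=\{\omega(q,x):q\in W,\ q\text{ equals or extends }p,\ q\text{ covers }x\}.$$

Call $p$ *$k$-small in $W$* if $W(p,x)$ is $(k,I)$-thin whenever $\{x_i:i\in I\}$ is the set of points of $p$. Call it *small in $W$* if this holds for some $k$.

Failure of $k$-smallness is witnessed by one tuple $x$ and finitely many nodes of $W$. It is therefore an analytic property of $p$ when $W$ is analytic. It also passes to initial segments of $p$, because shortening $p$ enlarges $W(p,x)$ and allows $I$ to be reduced.

Let $W_0$ be the set of all nodes. Obtain $W_{\alpha+1}$ from $W_\alpha$ by deleting the nodes that are small in $W_\alpha$, and take intersections at limit ordinals. For countable $\alpha$, the set $W_\alpha$ is analytic and closed under initial segments.

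*Lemma 5:* Under condition 2), $W_{\alpha_0}$ is empty for some countable ordinal $\alpha_0$.

*Proof:* Suppose not. Consider pairs $(k,F)$, where $F$ is a nonempty finite list of nodes. Write $(k+1,F')\prec(k,F)$ if $F\subset F'$ and no member of $F$ is $k$-small in $F'$. This relation is analytic.

If $F\subset W_{\alpha+1}$, then for every $k$, adjoining witnesses gives $F'\subset W_\alpha$ with $(k+1,F')\prec(k,F)$. If $\prec$ were well-founded, induction would show that $(k,F)$ has rank at least $\alpha$ whenever $F\subset W_\alpha$. The rank of $\prec$ would then be uncountable, which is impossible. Hence there is an infinite descending sequence.

Let $W^*$ consist of the nodes in its lists and their initial segments. It is countable and nonempty, and none of its nodes is small in $W^*$. In particular, every $p\in W^*$ has a proper extension in $W^*$, since otherwise $|W^*(p,x)|\le1$ for all $x$. The infinite branches of $W^*$ form a nonempty completely metrizable space, whose basic open sets consist of the branches through a given node.

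Since $E$ is closed, every branch $\beta$ belongs to $E$. Choose a parameter $\theta_\beta$ that produces its record, and let $A_\beta$ be the set of its points. All the $A_\beta$ lie in the countable set $A$ of points of $W^*$. Let $K$ be the assignment on $A$ given by 2).

Apply Lemma 3 to the sublevel sets of $K(\theta_\beta,\cdot)$ in $\mathcal M(A_\beta)$. For each $\beta$ we obtain $k$ and $\mu_0\in\mathcal M(A_\beta)$ such that

$$K\big(\theta_\beta,(1-1/k)\mu_0+\nu/k\big)\le k\quad\text{for all }\nu\in\mathcal M(A_\beta). \tag{9}$$

There are countably many possible pairs $(k,\mu_0)$. By Baire's theorem, the set $U$ of branches sharing some one pair is dense among the branches through some node $p$. Lengthening $p$ along a member of $U$, we may assume that its points include all atoms of $\mu_0$.

Let $\{x_i:i\in I\}$ be the set of points of $p$. Each member of $W^*(p,x)$ comes from a node covering $x$, and some $\beta\in U$ passes through this node. The pattern equals $\omega(\theta_\beta,x)$, and (9) applies with $\nu=\mu_x$. By Lemma 4, $W^*(p,x)$ is $(4k^2,I)$-thin. Thus $p$ is small in $W^*$, a contradiction. $\square$

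### D. Construction of the Sieve

Consider the countably many indices $j=(m,u,\alpha,h)$, where $u\in\mathbb N^{2m}$, $\alpha<\alpha_0$, and $h\ge m$ is an integer. For $b\in\mathcal X^m$, put

$$H_j(b,x)=W_\alpha((b,u),x)$$

if $(b,u)$ is a node that is $h$-small in $W_\alpha$. Otherwise let $H_j(b,x)$ be empty.

For $x\in\mathcal X^N$, let $G^j(x)$ consist of the patterns that belong to $H_j((x_{i_1},\ldots,x_{i_m}),x)$ for at least $N^m/h$ of the tuples $(i_1,\ldots,i_m)\in\{1,\ldots,N\}^m$. This vote removes the extra term $d_I$.

*Lemma 6:* $G^j$ is a model of order $10h^3$.

*Proof:* Symmetry is clear, and each set $\{x:\omega\in G^j(x)\}$ is a finite Boolean combination of analytic sets.

Let $S\subset G^j(x)$ be $(h,\ell)$-separated, with $|S|\ge2$ and diameter $d$. Fix a vector $v^0$ from $S$, and draw $i_1,\ldots,i_m$ independently and uniformly. For each $(v,s)\in S$, Markov's inequality shows that

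$$\max_{t\le m}(v_{i_t}-v^0_{i_t})^2\le2h^2d^2 \tag{10}$$

fails with probability at most $m/(2h^2)\le1/(2h)$. So with probability at least $1/(2h)$, the pattern both satisfies (10) and belongs to $H_j((x_{i_1},\ldots,x_{i_m}),x)$.

For some choice of the indices, this happens for a subset $S'$ of size at least $|S|/(2h)$. With $I=\{i_1,\ldots,i_m\}$, the set $S'$ is $(h,I)$-thin and $d_I(S')^2\le8h^2d^2$. Since $\log(2h)\le h<\ell d^2$,

$$\log|S|\le\log(2h)+h\ell(1+8h^2)d^2\le10h^3\ell d^2.\qquad\square$$

*Lemma 7:* For every $\theta$ and every design $\mu$, discrete or not, there is an index $j$ for which $\mathbf P\{\omega(\theta,X_1^N)\notin G^j(X_1^N)\}$ decreases exponentially in $N$.

*Proof:* Let $\Omega_j$ be the set of $\xi\in\mathcal X^{\mathbb N}$ such that

$$\omega(\theta,x)\in H_j((\xi_1,\ldots,\xi_m),x) \tag{11}$$

for every finite tuple $x$ of terms of $\xi$. These sets are universally measurable.

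They also cover $\mathcal X^{\mathbb N}$. Given $\xi$, choose $e\in E$ projecting to the record of $(\theta,\xi)$. Each initial segment of $e$ lies in $W_\alpha\setminus W_{\alpha+1}$ for exactly one $\alpha<\alpha_0$. These ordinals are nonincreasing along $e$, so they have a constant value $\alpha$ from some length $m$ on. The segment of length $m$ is $h$-small in $W_\alpha$ for some $h\ge m$, and all longer segments lie in $W_\alpha$. This gives (11).

Hence $\rho=\mu^{\mathbb N}(\Omega_j)>0$ for some $j$. Increasing $h$ only enlarges $\Omega_j$, so we may assume that $\rho\ge4/h$.

Given $(\xi_1,\ldots,\xi_m)=b$, the probability of $\Omega_j$ is zero or one. Indeed, if it is less than one, then for some $L$, (11) fails with positive probability on a tuple formed from $b$ and the next $L$ terms. Such a failure then occurs almost surely in one of the successive independent blocks of length $L$. By Fubini's theorem, there is a Borel set $B\subset\mathcal X^m$ with $\mu^m(B)=\rho$ on which the conditional probability is one.

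Consequently, almost surely, every tuple of distinct indices with $(X_{i_1},\ldots,X_{i_m})\in B$ votes for $\omega(\theta,X_1^N)$. The number of such tuples, divided by $N^m$, has mean at least $\rho/2$ for large $N$. It changes by at most $m/N$ when one $X_i$ is changed. By the bounded differences inequality [19], it falls below $\rho/4$ with probability at most $e^{-N\rho^2/(8m^2)}$. $\square$

Place the models $G^j$ in a sieve. Lemmas 2 and 7 give 3), which completes the proof of Theorem 1. $\square$

## IV. The Role of the Design

In [18] the constant depends only on the Bayes rule, which is a stronger guarantee than (1). A weaker guarantee allows a different estimate for each design. We now show that these requirements agree down to $\log n/n$.

*Theorem 2:* Assume that $r_\theta(n)\ge c\log n/n$ for some $c>0$ and all $\theta,n$. The following are equivalent.

a) The rate $r$ is achievable.

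b) For each discrete design $\mu$, some estimate, which may depend on $\mu$, achieves $r$ for all $\theta$ under this design and Gaussian noise.

c) For each discrete design $\mu$, the space $\Theta$ is a countable union of sets that are thin for $\mu$.

If every $f_\theta$ is continuous, they are also equivalent to:

d) The rate $r$ is achievable with $C$ depending only on $\theta$.

*Remark:* By Lemma 1, the word "discrete" may be omitted from b) and c). The equivalence of a) and b) says that whenever a rate is unachievable, a single design defeats all estimates.

*Proof:* Clearly d) implies a), and a) implies b). Lemma 1 shows that b) implies c).

Assume c), and fix a countable $A\subset\mathcal X$. Call a set *uniformly thin* if, for some $k$, it is $k$-thin for all $\mu\in\mathcal M(A)$. We show that countably many such sets cover $\Theta$.

By [15, Theorem 13.11], $\Theta$ has a finer Polish topology, with the same Borel sets, in which all maps $\theta\mapsto f_\theta(a)$, $a\in A$, and $\theta\mapsto r_\theta(\ell)$ are continuous. A violation of $k$-thinness is a finite system of strict inequalities, continuous in the parameters and in $\mu$. Hence closures of $k$-thin sets are $k$-thin. Likewise, the designs for which a given set is $k$-thin form a closed subset of $\mathcal M(A)$.

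Fix a countable base for this topology. Let $\Theta_0$ be the union of the basic open sets that can be covered by countably many uniformly thin sets. Then $\Theta_0$ can be so covered. Suppose that $F=\Theta\setminus\Theta_0$ is nonempty.

For each $\mu$, condition c) and Baire's theorem give an integer $k$ and a basic open set $U$ meeting $F$ such that $U\cap F$ is $k$-thin for $\mu$. There are countably many pairs $(U,k)$. By Lemma 3, we can choose $U$, $k$, and $\mu_0$ so that $U\cap F$ is $k$-thin for all the mixtures (8). Increasing $k$, we may assume that $\mu_0$ has at most $k$ atoms.

Let $S\subset U\cap F$ be $(k^2,\ell)$-separated for some $\nu\in\mathcal M(A)$, with $|S|\ge2$ and $d=d_\nu(S)$. Divide $[0,1]$ into $\ell$ equal intervals. There is a subset $S'$ of size at least $|S|/\ell^k$ whose functions differ by at most $1/\ell\le d$ at every atom of $\mu_0$. For the mixture (8), $S'$ is $(k,\ell)$-separated and has diameter at most $d$. Separation also gives $\ell d^2>k^2c\log\ell$, so

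$$\log|S|\le k\log\ell+k\ell d^2\le(k+1/c)\ell d^2.$$

Thus $U\cap F$ is uniformly thin. It follows that $U\subset\Theta_0$, a contradiction.

We conclude that $\Theta=\bigcup_iT_i$ with each $T_i$ uniformly thin. Taking closures, we may assume that the $T_i$ are Borel. A union of $i$ sets that are $k$-thin is $(k+i)$-thin. We can therefore choose $k_1<k_2<\cdots$ so that $T_1\cup\cdots\cup T_i$ is $k_i$-thin throughout $\mathcal M(A)$. Then

$$K(\theta,\mu)=\min\{k_i:\theta\in T_i\}$$

is a complexity assignment that does not depend on $\mu$. Since $A$ was arbitrary, Theorem 1 gives a).

If the $f_\theta$ are continuous, take $A$ dense in $\mathcal X$. Then $T_i$ is $k_i$-thin for every empirical measure $\mu_x$, because a violation would persist after moving the entries of $x$ slightly, into $A$. By Lemma 4, $x\mapsto\omega(T_i,x)$ is a model of order $4k_i^2$; its membership sets are analytic. Place these models in a sieve. For $\theta\in T_i$, the probability in (5) vanishes at the corresponding index, which proves d). $\square$

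In the following corollaries the rate does not depend on $\theta$. The *entropy* $H(\epsilon,T,\mu)$ is the logarithm of the largest number of functions $f_\theta$, $\theta\in T$, whose pairwise $L_2(\mu)$ distances exceed $\epsilon$.

*Corollary 1:* For $p>0$, the rate $n^{-2/(2+p)}$ is achievable if and only if, for every design $\mu$, the space $\Theta$ is a countable union of sets $T$ with $H(\epsilon,T,\mu)=O(\epsilon^{-p})$.

*Proof:* For this rate, the entropy bound is equivalent to thinness. If it holds, a separated set with at least two members satisfies

$$\log|S|\le H(\sqrt{r(\ell)},T,\mu)=O(\ell r(\ell))=O(\ell d_\mu(S)^2).$$

Conversely, let $T$ be $k$-thin and $\epsilon\le1$. Taking $\ell=\lceil(k/\epsilon^2)^{(2+p)/2}\rceil$ in (2) shows that subsets with pairwise distances in $(\epsilon,4\epsilon]$ have log-cardinality $O(\epsilon^{-p})$. Hence

$$H(\epsilon,T,\mu)\le H(2\epsilon,T,\mu)+O(\epsilon^{-p}).$$

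Sum over dyadic scales, using $H(1,T,\mu)=0$. $\square$

The last two corollaries are converses, in regression, to the countable-union principle of [18].

*Corollary 2:* Let the $f_\theta$ be continuous and $r(n)\ge c\log n/n$. Then $r$ is achievable if and only if $\Theta$ is a countable union of sets on each of which some estimate satisfies (1) with one constant for all distributions.

*Proof:* Necessity is d). Sufficiency follows from Lemma 1 and c). $\square$

*Corollary 3:* Let the $f_\theta$ be continuous. Some rate $r(n)\to0$ is achievable if and only if $\Theta$ is a countable union of sets $T_i$ with $\sup_\mu H(\epsilon,T_i,\mu)<\infty$ for every $\epsilon>0$.

*Proof:* An achievable rate may be increased so that $r(n)\ge n^{-1/2}$. By d) and Lemma 1, $\Theta$ is then a countable union of sets that are each $k$-thin for all designs, for some $k$. Their entropy is at most $k\ell$ once $kr(\ell)\le\epsilon^2$.

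Conversely, choose $r(n)\ge n^{-1/2}$ decreasing to zero so slowly that $\sup_\mu H(\sqrt{r(n)},T_i,\mu)=O(\sqrt n)$ for every $i$. Each $T_i$ is then thin, and c) applies. $\square$

## V. Rates Faster Than $\log n/n$

The assumption of Theorem 2 cannot be weakened, even when $\mathcal X$ is a countable discrete space, so that all functions are continuous.

*Theorem 3:* There are classes on countable discrete spaces with the following properties.

1) For the first, $1/n$ is achievable, but no rate $r(n)=o(\log n/n)$ is achievable with $C$ depending only on $\theta$.
2) For the second, $1/n$ is achievable for each known design, but no rate $r(n)=o(\log n/n)$ is achievable when the design is unknown.

*Proof:* In both examples there is a real function $t(\theta)$ such that

$$|f_\theta(x)-f_{\theta'}(x)|\le2|t(\theta)-t(\theta')|\quad\text{for all }x,\theta,\theta'. \tag{12}$$

Say that a point $a$ *resolves* $T$ if, for some $\gamma>0$,

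$$|f_\theta(a)-f_{\theta'}(a)|\ge\gamma|t(\theta)-t(\theta')|\quad\text{for all }\theta,\theta'\in T.$$

Every point resolves every singleton. Suppose that $a$ resolves $T$, that the design gives $a$ mass at least $\delta$, and that the rate is $1/n$. In a separated subset $S$ of $T$ with diameter $d$, the values of $t$ are more than $1/(2\sqrt\ell)$ apart and lie in an interval of length $d/(\gamma\sqrt\delta)$. Hence

$$|S|-1\le\frac{2d\sqrt\ell}{\gamma\sqrt\delta}\le\frac{2\ell d^2}{\gamma\sqrt\delta}.$$

By Lemma 4, we obtain a model by taking $\omega(T,x)$ when $\mu_x(\{a\})\ge\delta$ and the empty set otherwise. Given countably many such pairs $(T,a)$, place their models, for all rational $\delta>0$, in a sieve. Lemma 2 and Hoeffding's inequality give $J_n=O(1/n)$ whenever $\theta\in T$ and $\mu(\{a\})>0$ for one of the pairs.

*First class.* Let $\mathcal X=\{1,2,\ldots\}$, $\Theta=[0,1]$, $t(\theta)=\theta$, and

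$$f_\theta(x)=\frac12+\frac{\sin\theta x}{2x}.$$

For each $a$, the space $\Theta$ is a countable union of singletons and of intervals on which $|\cos\theta a|$ is bounded away from zero. The point $a$ resolves all of them, so $1/n$ is achievable.

Suppose that $r(n)$ is achievable with $C$ depending only on $\theta$. By Lemma 1, passage to closures, and Baire's theorem, some nondegenerate interval is $k$-thin for all finitely supported designs.

Give each $x\in\{1,\ldots,M\}$ mass $x^2/\sigma$, where $\sigma=\sum_{x\le M}x^2$. Let $S$ consist of the positive multiples of $\pi/M$ in the interval. By orthogonality of the discrete sine vectors, all squared distances in $S$ equal $M/(4\sigma)$, which lies between $1/(4M^2)$ and $1/M^2$.

For large $M$ we have $|S|>\sqrt M$, so (2) fails for $\ell=\lfloor M^2\log M/(2k)\rfloor$. Thus $S$ is not $(k,\ell)$-separated, and $r(\ell)\ge1/(4kM^2)$. This is at least a constant times $\log\ell/\ell$.

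*Second class.* Put $\epsilon_j=2^{-2^j}$ for $j\ge0$, and $M_j=\epsilon_{j-1}/(2\epsilon_j)$ for $j\ge1$. Each $M_j$ is a power of two. Let

$$\Theta=\prod_{j\ge1}\{0,\ldots,M_j-1\},\qquad t(\theta)=\sum_j2\theta_j\epsilon_j\in[0,1/2].$$

If $\theta,\theta'$ first differ at digit $j$, then $\epsilon_j\le|t(\theta)-t(\theta')|\le\epsilon_{j-1}$.

The points of level $j$ are the pairs $(\tau,a)$, where $\tau$ specifies the first $j-1$ digits and $0\le a<M_j$. Let $\mathcal X$ consist of the points of all levels. Define $t(\tau)$ by appending zeros, and set

$$f_\theta(\tau,a)=\begin{cases}\epsilon_j\langle\theta_j,a\rangle,&\text{if $\theta$ begins with }\tau,\\ |t(\theta)-t(\tau)|,&\text{otherwise.}\end{cases}$$

Here $\langle\cdot,\cdot\rangle\in\{0,1\}$ is the inner product of binary expansions modulo two.

Inequality (12) is immediate if both parameters begin with $\tau$, or if neither does. If exactly one does, then $|t(\theta)-t(\theta')|\ge\epsilon_{j-1}$, and both function values lie in $[0,2|t(\theta)-t(\theta')|]$. So (12) holds in all cases.

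Suppose that $\mu$ is known. If its support is finite, averaging the responses at each atom and clipping gives the rate $1/n$. Otherwise its atoms have unbounded levels, so at most one $\theta$ begins with all of their strings. Each atom $(\tau,a)$ resolves the parameters not beginning with $\tau$, once these are split by the sign of $t(\theta)-t(\tau)$. These sets and one singleton cover $\Theta$, so again we obtain the rate $1/n$.

Finally, suppose that $r(n)$ is achievable, and let $K$ be the assignment on $\mathcal X$ from Theorem 1. Let $A_\theta$ consist of the points $(\tau,a)$ such that $\theta$ begins with $\tau$. Lemma 3 gives, for each $\theta$, a pair $(k,\mu_0)$ with $\mu_0\in\mathcal M(A_\theta)$ such that $K(\theta,\cdot)\le k$ on all mixtures (8) with $\nu\in\mathcal M(A_\theta)$. By Baire's theorem, the parameters sharing some one pair are dense in a cylinder.

For every large $j$, we can therefore find $M_j$ such parameters with a common initial string $\tau$ of length $j-1$ and distinct $j$th digits. They agree on the atoms of $\mu_0$, whose levels are below $j$. Take $\nu$ uniform on the $M_j$ points $(\tau,a)$. Under (8), all squared distances between these parameters equal $\epsilon_j^2/(2k)$.

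Inequality (2) fails for $\ell=\lfloor\epsilon_j^{-2}\log M_j\rfloor$, so $r(\ell)\ge\epsilon_j^2/(2k^2)$. Since $\log\ell\le5\log M_j$ for large $j$, this is at least a constant times $\log\ell/\ell$. $\square$
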